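\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}

\title{Attention-based clustering from almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two linear attention heads trained without labels on a two-component Gaussian mixture are known to converge to its centroids, provided that they start on a null set defined by those same centroids. We remove this restriction and allow any number $K$ of clusters. With the regularization that Maulen-Soto, Marion and Boyer proposed and tested numerically, projected gradient descent recovers all the centroids from almost every initialization, at every noise level. For two clusters and moderate regularization, we find the exact range of temperatures for which this holds. For $K$ clusters, we give a range of regularization strengths that does not shrink with $K$ or with the dimension. The result extends to polynomially many training sequences and to mixtures that are only approximately balanced and orthogonal. Without regularization, recovery fails almost surely at every non-critical temperature.
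\end{abstract}

\section{Introduction}

Much of the theory of attention \citep{bahdanau,vaswani} comes from small models in which training can be followed exactly. Supervised examples include in-context linear regression \citep{zhang} and single-location regression \citep{marion}. The objectives are non-convex, so convergence is often proved on an invariant set where the dynamics simplify.

\citet{source} brought this approach to unsupervised learning. They train two rank-one linear attention heads to reconstruct tokens drawn from a mixture of two Gaussians with orthonormal centroids $\mu_1^\star,\mu_2^\star$. Their main theorem states that, for temperatures $\lambda\le\lambda^\star$, projected gradient descent (PGD) converges to $(\pm\mu_1^\star,\pm\mu_2^\star)$ from a generic point of
\[
\mathcal M=\{(\mu_1,\mu_2)\in(\mathbb S^{d-1})^2:\ \langle\mu_1,\mu_2^\star\rangle=\langle\mu_2,\mu_1^\star\rangle=\langle\mu_1,\mu_2\rangle=0\}.
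\]
This set has measure zero and depends on the unknown centroids. For arbitrary initializations they add a penalty and observe recovery in simulations with two and three clusters. They leave its convergence analysis open, even for noiseless data.

Later work has moved to other tasks. \citet{pca} show that a single head trained on Gaussian tokens finds the leading principal component. \citet{gabet} study softmax attention on Gaussian mixtures, with training guarantees for supervised classification and representation results for denoising. We know of no convergence result for the clustering layer off $\mathcal M$, or with more than two clusters. The centroids themselves can be estimated by moment methods \citep{hsu}; the question here is whether training the layer finds them.

Three landscape results are close to ours. For noiseless data with $d=K$, the penalty alone is the tensor decomposition objective of \citet{ge}, which has no spurious local minimum. The risk alone is related to frame potentials, whose local minima are global \citep{benedetto,massey}. Finally, when the penalty is weak, the heads become nearly orthonormal and the problem approaches $\ell^4$ maximization on the orthogonal group \citep{zhai}. \citet{jin} recently proved that every non-optimal critical point of that problem is a strict saddle, using an explicit rank-two direction. We use this idea in Lemma~\ref{lem:pivot}, adapted to heads that are not orthogonal. None of these results covers the sum of the risk and the penalty, which can in fact have spurious local minima (Proposition~\ref{prop:large}).

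\paragraph{Contributions.}
For two clusters and an explicit range of regularization strengths, we prove a dichotomy: PGD recovers the centroids from almost every initialization or from almost none, according to the sign of one explicit number (Theorem~\ref{thm:two}). For any number of clusters, we prove recovery from almost every initialization (Theorem~\ref{thm:K}). At intermediate temperatures, the admissible strength is optimal up to an absolute constant when $K\sigma^2\ge1$ or $\sigma=0$. We then treat finite samples and imperfect mixtures, and give a variant of PGD that needs polynomially many steps from every initialization (Theorem~\ref{thm:sample}). We also show that the penalty cannot be dropped (Proposition~\ref{prop:zero}).

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the model. Section~\ref{sec:dynamics} states the results, first for two clusters and then in general. Proofs are in the appendices.

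\section{A primer on regularized attention-based clustering}\label{sec:setting}

We use the model of \citet{source} with $K\ge2$ components. Throughout, $d>K$, $L\ge K$ and $\sigma\ge0$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\paragraph{Data distribution.}
A sequence $\mathbb X=(X_1,\dots,X_L)$ consists of independent tokens with law
\[
\frac1K\sum_{a=1}^K\mathcal N(\mu_a^\star,\sigma^2I_d),
\]
where $\mu_1^\star,\dots,\mu_K^\star$ are orthonormal. We choose coordinates in which $\mu_a^\star=e_a$.

\paragraph{Attention-based predictors.}
The parameters of the heads are the columns of $M=(\mu_1,\dots,\mu_K)\in\cS=(\mathbb S^{d-1})^K$. At temperature $\lambda>0$, the layer returns
\[
T^M(\mathbb X)_\ell=\frac KL\sum_{j=1}^K\sum_{k=1}^L\lambda\,(X_\ell^\top\mu_j\mu_j^\top X_k)\,X_k .
\]
It is unchanged if the heads are permuted or change sign. The target is therefore the set $\cC$ of the $2^KK!$ matrices whose columns are the centroids, up to order and signs.

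\paragraph{Regularized loss.}
For $\rho\ge0$, the objective is $\cR^\rho=\cR+\rho\,r$, where
\[
\cR(M)=\E\,|X_1-T^M(\mathbb X)_1|^2,\qquad r(M)=\sum_{i<j}\E\big[\langle\mu_i,X_1\rangle^2\langle\mu_j,X_1\rangle^2\big].
\]
Both terms are those of \citet{source}, and neither uses labels.

\paragraph{PGD iterates.}
Let $\grad$ and $\Hess$ be the Riemannian gradient and Hessian on $\cS$. The $j$-th column of $\grad F$ is $\grad_jF=(I_d-\mu_j\mu_j^\top)\nabla_{\mu_j}F$. With stepsize $\gamma$, the iterates are
\begin{equation}\label{pgd}\tag{PGD}
\mu_j^{k+1}=\frac{\mu_j^k-\gamma\grad_j\cR^\rho(M^k)}{|\mu_j^k-\gamma\grad_j\cR^\rho(M^k)|},\qquad 1\le j\le K.
\end{equation}
``Almost every'' refers to the uniform measure on $\cS$. ``Small $\gamma$'' means $0<\gamma<\bar\gamma$, for some $\bar\gamma>0$ that does not depend on the initialization.

\section{Training dynamics: The centroids are learned from almost every initialization}\label{sec:dynamics}

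\subsection{Theoretical analysis}

\paragraph{Preliminary computations.}
Split $M=\binom UV$, where $U$ is the $K\times K$ matrix of overlaps $U_{aj}=\langle\mu_a^\star,\mu_j\rangle$. Let $W=MM^\top$, let $\Pi$ be the projector on the span of the centroids, and set $w_a=\sum_jU_{aj}^2$ and $t=\sum_aw_a$. The risk is a combination of
\[
P_0=\|W\|_F^2,\quad P_1=\tr(\Pi W^2),\quad P_2=\|UU^\top\|_F^2,\quad P_3=\sum_aw_a^2,\quad P_4=t^2,\quad P_5=t.
\]
To give the coefficients, put $s=\sigma^2$, $\kappa=Ks$ and $\beta_n=1+(d+n)s$. Let $L^2a_n$ be the weighted sum of column $n$ in the following table.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
row&weight&$n=0$&$1$&$2$&$3$&$4$&$5$\\
\midrule
1&$1$&$2\kappa^2\beta_4$&$4\kappa\beta_6$&$0$&$K\beta_8$&$0$&$2K\kappa\beta_6$\\
2&$2(L-1)$&$2s\kappa^2$&$2s(1+3\kappa)$&$2s$&$1+\kappa$&$s$&$\kappa(1+3\kappa)$\\
3&$L-1$&$\kappa^2\beta_2$&$2\kappa\beta_3$&$\beta_4$&$0$&$0$&$0$\\
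4&$(L-1)(L-2)$&$s\kappa^2$&$s(1+3\kappa)$&$(1+2\kappa)/K$&$0$&$0$&$0$\\
\bottomrule
\end{tabular}
\end{center}
Also let $b_0=\frac2L\big[\beta_4+(L-1)(1+2\kappa)/K\big]$.

\begin{proposition}\label{prop:risk}
Up to an additive constant, $\cR^\rho$ coincides on $\cS$ with
\begin{equation}\label{eq:f}
f(M)=\sum_{n=0}^4c_nP_n-b\,t-\tau\sum_{a,j}U_{aj}^4,
\end{equation}
where $\tau=\rho/(2K)$, $b=\lambda b_0-\lambda^2a_5-\rho s(1-3/K)$, and
\[
(c_0,\dots,c_4)=\lambda^2(a_0,\dots,a_4)+(\rho s^2,\ 2\rho s/K,\ 0,\ \tau,\ 0).
\]
\end{proposition}

\paragraph{Optimality conditions.}
Define $\alpha=c_0+c_1+c_2$ and
\[
\lambda^\star=\frac{b_0}{a_1+2a_2+2a_3+2Ka_4+a_5},\qquad
\delta=\lambda b_0\Big(1-\frac\lambda{\lambda^\star}\Big)-\Big(1-\frac1K\Big)\rho\sigma^2 .
\]
For $K=2$, $\lambda^\star$ is the critical temperature of \citet{source}.

\begin{proposition}\label{prop:hess}
Every point of $\cC$ is critical. At $M^\star=\binom{I_K}0$, the tangent vectors are the matrices $Z=\binom A{A'}$ in which $A$ has zero diagonal, and
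\[
\Hess\cR^\rho(M^\star)[Z,Z]=2\alpha\|A+A^\top\|_F^2+\frac{2\rho}K\|A\|_F^2+2\delta\|A'\|_F^2 .
\]
\end{proposition}

The penalty thus has two effects. It gives positive curvature to rotations of the heads within the span of the centroids. Through $\delta$, it also weakens the attraction towards this span. The first effect is necessary.

\begin{proposition}\label{prop:zero}
Let $\rho=0$ and $\lambda\ne\lambda^\star$. For small $\gamma$, the initializations from which \eqref{pgd} converges to a point of $\cC$ form a null set.
\end{proposition}

\paragraph{Convergence analysis.}
For two clusters and moderate regularization, the local condition $\delta\ge0$ decides the global behavior.

\begin{theorem}\label{thm:two}
Let $K=2$, $d\ge4$, $L\ge2$, $\sigma\ge0$, $\lambda>0$, and
\begin{equation}\label{eq:rho2}
0<\rho\le2\Big(1-\frac1L\Big)(1+4\sigma^2)\lambda^2 .
\end{equation}
For small $\gamma$, the following holds.
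\begin{enumerate}
\item If $\delta\ge0$, then \eqref{pgd} converges to a point of $\cC$ from almost every initialization in $\cS$. Moreover, $\limsup_k\dist(M^k,\cC)^{1/k}\le1-\gamma\min(\rho,2\delta)$.
\item If $\delta<0$, the initializations from which it converges to a point of $\cC$ form a null set.
\end{enumerate}
\end{theorem}

In particular, every temperature $\lambda<\lambda^\star$ comes with an explicit interval of strengths $\rho$ for which uniformly drawn heads converge almost surely to the centroids.

\subsection{Comparison with the reported experiments}

The main two-cluster simulations of \citet{source} use $d=5$ and $L=30$. Their three parameter choices satisfy both conditions of Theorem~\ref{thm:two}(1), so the recovery they observed with stochastic gradients holds for the population dynamics. The bounds below are rounded down.
\begin{center}
\begin{tabular}{ccccc}
\toprule
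$\sigma$&$\lambda$&$\rho$ used&bound \eqref{eq:rho2}&largest $\rho$ with $\delta\ge0$\\
\midrule
$0$&$0.6$&$0.1$&$0.69$&$\infty$\\
$0.3$&$0.6$&$0.2$&$0.94$&$5.2$\\
$1$&$0.2$&$0.2$&$0.38$&$0.95$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Generalizations}\label{sec:general}

\paragraph{More clusters.}
Set
\[
\vartheta=\frac{2\kappa^2}{(1+\kappa)(1+2\kappa)},\qquad
\lambda^\circ=\frac{b_0}{2(1-\vartheta)(a_0+a_1+a_2)+2a_3+2Ka_4+a_5},\qquad
\bar\rho=\frac{\lambda b_0}{\sigma^2+1/K}.
\]
The ratio $\lambda^\circ/\lambda^\star$ always lies between a positive absolute constant and $1$, and $\bar\rho\ge2\lambda$ (Lemma~\ref{lem:coef}). The ratio equals $1$ when $\sigma=0$. As $L\to\infty$, only row 4 of the table remains, and the ratio tends to $1-\kappa/(2(1+\kappa)(1+3\kappa))\ge0.93$.

\begin{theorem}\label{thm:K}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $K\ge2$, $d>K$, $L\ge K$ and $\sigma\ge0$, and assume that
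\begin{equation}\label{H}\tag{H}
0<\lambda<\lambda^\circ,\qquad 0<\rho\le\epsilon_0\,\frac\lambda{\lambda^\circ}\Big(1-\frac\lambda{\lambda^\circ}\Big)^2\bar\rho .
\end{equation}
Then $\cC$ is the set of global minimizers of $\cR^\rho$, and the Hessian has a negative eigenvalue at every other critical point. For small $\gamma$, \eqref{pgd} converges to a point of $\cC$ from almost every initialization in $\cS$, with
\[
\limsup_k\dist(M^k,\cC)^{1/k}\le1-2\gamma\rho/K .
\]
\end{theorem}

The heads are trained simultaneously, and each ends on a different centroid. If, say, $\lambda/\lambda^\circ\in[1/4,3/4]$, the theorem allows every $\rho$ up to a fixed multiple of $\bar\rho$. This scale cannot be improved in general.

\begin{proposition}\label{prop:large}
Let $\lambda<\lambda^\star$ and $\rho>4\bar\rho$, and let $\gamma$ be small. If $K\sigma^2\ge1$, \eqref{pgd} fails to converge to $\cC$ from almost every initialization. If $\sigma=0$, then $\cR^\rho$ has a local minimum outside $\cC$, and \eqref{pgd} fails on a nonempty open set of initializations.
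\end{proposition}

\paragraph{Finite samples and imperfect mixtures.}
Theorem~\ref{thm:K} comes from a quantitative statement. Its constants are powers of
\[
N=K(1+\sigma^2)\,\bar\rho/\rho ,
\]
with no other dependence on $d$ or $L$.

\begin{proposition}\label{prop:landscape}
Assume \eqref{H}. There is an absolute constant $C_0$ such that, for $0\le\epsilon\le N^{-C_0}$, every $M\in\cS$ with $\|\grad\cR^\rho(M)\|_F\le\rho\epsilon$ and $\Hess\cR^\rho(M)\succeq-\rho\epsilon I$ satisfies $\dist(M,\cC)\le K\epsilon$.
\end{proposition}

Suppose now that the tokens have law $\sum_a\pi_a\mathcal N(\tilde\mu_a,\sigma^2I_d)$, with unit centroids such that
\[
|\tilde\mu_a-\mu_a^\star|+|\pi_a-1/K|\le\zeta\qquad\text{for all }a.
\]
Let $\widehat\cR^\rho$ be obtained by replacing the expectations in $\cR^\rho$ with averages over $n$ independent sequences from this law.

To bound the number of iterations, we also consider a standard variant of PGD with curvature steps \citep[see][]{bac}. It takes a PGD step if the gradient norm exceeds $\rho\epsilon$. Otherwise, if the Hessian has an eigenvalue below $-\rho\epsilon$, it moves by $\gamma\rho\epsilon$ along a corresponding unit eigenvector, oriented against the gradient, and normalizes the columns. If neither case applies, it stops.

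\begin{theorem}\label{thm:sample}
There are absolute constants $C_1<C_2$ with the following property. Assume \eqref{H}, let $\delta_0\in(0,1)$, and let $\epsilon$ satisfy
\[
\zeta+\frac{(1+d\sigma^2)^3}{\sqrt{n\delta_0}}\le\epsilon\le N^{-C_2}.
\]
Put $\gamma_1=1/(\rho N^{C_1})$. With probability at least $1-\delta_0$, the following holds for the objective $\widehat\cR^\rho$.
\begin{enumerate}
\item For $0<\gamma\le\gamma_1$, PGD converges from almost every initialization to a point within $N^{C_1}\epsilon$ of $\cC$.
\item For $\gamma=\gamma_1$ and every initialization, PGD with curvature steps stops within $N^{C_2}\epsilon^{-3}$ iterations, at a point within $N^{C_1}\epsilon$ of $\cC$.
\end{enumerate}
\end{theorem}

By polar decomposition, unit vectors with pairwise inner products at most $\zeta/K$ in absolute value lie within $\zeta$ of an orthonormal family. For fixed $N$, the theorem therefore covers balanced mixtures with uniformly random centroids in high dimension, where $\zeta$ is of order $d^{-1/2}$. This regime was explored numerically by \citet{source}.

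\section{Conclusion}

With a suitable penalty, the attention layer learns any number of orthonormal centroids from a random start. Several questions remain. We have not computed $\epsilon_0$ or optimized the exponents in Theorem~\ref{thm:sample}. For $K\ge3$, temperatures between $\lambda^\circ$ and $\lambda^\star$ are not covered. For plain PGD the rate is asymptotic, and our iteration bound needs curvature steps. Softmax heads are not treated.

\appendix

\section{The risk and the dynamics}

In the appendices, $C$ denotes an absolute constant that may change from line to line. A scalar in a matrix expression stands for that multiple of the identity, and $\circ$ denotes entrywise products and powers. A point is \emph{second-order critical} if its gradient vanishes and its Hessian is positive semidefinite.

\subsection{Proof of Proposition \ref{prop:risk} (expression of the risk)}\label{app:risk}

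Write $X=X_1$ and $\widehat\Sigma=\frac1L\sum_kX_kX_k^\top$, so that $T^M(\mathbb X)_1=K\lambda\widehat\Sigma WX$. Let
\[
\Sigma=\E XX^\top=s+\Pi/K,\qquad \Sigma'=\E|X|^2XX^\top=s\beta_2+\beta_4\Pi/K .
\]
Separating the first token from the others gives
\begin{align}\label{eq:expand}
\cR={}&\E|X|^2-\frac{2K\lambda}L\big[\tr(\Sigma'W)+(L-1)\tr(\Sigma^2W)\big]\notag\\
&+\frac{K^2\lambda^2}{L^2}\big[T_1+2(L-1)T_2+(L-1)T_3+(L-1)(L-2)T_4\big],
\end{align}
where
\begin{align*}
T_1&=\E|X|^2(X^\top WX)^2,&T_2&=\E(X^\top WX)(X^\top\Sigma WX),\\
T_3&=\tr(W\Sigma W\Sigma'),&T_4&=\tr(W\Sigma W\Sigma^2).
\end{align*}
Since $\tr W=K$, the term linear in $\lambda$ is $-\lambda b_0t$ plus a constant. Expanding $K^2T_3$ and $K^2T_4$ gives rows 3 and 4 of the table.

For $x\sim\mathcal N(v,sI_d)$ with $|v|=1$, and symmetric $Y$, the Gaussian moment formulas give
\begin{align*}
\E(x^\top Wx)(x^\top Yx)&=(v^\top Wv+sK)(v^\top Yv+s\tr Y)+4s\,v^\top WYv+2s^2\tr(WY),\\
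\E|x|^2(x^\top Wx)^2&=\beta_8(v^\top Wv)^2+s\beta_6(2Kv^\top Wv+4v^\top W^2v)+s^2\beta_4(K^2+2P_0).
\end{align*}
We average over $v=e_1,\dots,e_K$ and drop constants. The second formula gives row 1. The first, with $Y=W$ and then $Y=(\Pi W+W\Pi)/2$, gives
\begin{align*}
T_0:=\E(X^\top WX)^2&=2s^2P_0+\tfrac{4s}KP_1+\tfrac1KP_3+2st,\\
T_0':=\E(X^\top WX)(X^\top\Pi WX)&=\big(2s^2+\tfrac{2s}K\big)P_1+\tfrac{2s}KP_2+\tfrac1KP_3+\tfrac sKP_4+s(1+\kappa)t .
\end{align*}
Row 2 follows from $T_2=sT_0+T_0'/K$. Finally,
\[
2r=T_0-\sum_j\E\langle\mu_j,X\rangle^4=T_0-\frac1K\sum_{a,j}U_{aj}^4-\frac{6s}Kt-3Ks^2 .
\]
This proves \eqref{eq:f}.\qed

\subsection{Proof of Proposition \ref{prop:hess} (derivatives of the risk)}

Let $\hat c=c_0+c_1/2$, $b'=b-2c_4t$ and $D=\diag(w_1,\dots,w_K)$. The sum $\sum_{n\le4}c_nP_n$ is a nonnegative quadratic form $Q(W)$, and we write $Q(\cdot,\cdot)$ for its bilinear form. Half the gradient of $Q(W)-bt$ with respect to $W$ is
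\[
S=\begin{pmatrix}\alpha UU^\top+c_3D-b'/2&\hat c\,UV^\top\\ \hat c\,VU^\top&c_0VV^\top\end{pmatrix}.
\]
Let $\nu=\diag(\nu_j)$ with $\nu_j=\mu_j^\top S\mu_j-\tau\sum_aU_{aj}^4$. Differentiating \eqref{eq:f} gives, for tangent $Z$,
\begin{align}
E&:=\tfrac14\grad f=SM-M\nu-\tau\binom{U^{\circ3}}0,\label{eq:grad}\\
\cH(Z)&:=\tfrac14\Hess f[Z,Z]=\tfrac12Q(ZM^\top+MZ^\top)+\langle Z,SZ-Z\nu\rangle-3\tau\sum_{a,j\le K}U_{aj}^2Z_{aj}^2.\label{eq:hess}
\end{align}
At $M^\star$ we have $S=(\alpha+c_3-b'/2)\Pi$ and $\nu_j=\alpha+c_3-b'/2-\tau$. Hence $E=0$ and
\[
\cH(Z)=\tfrac\alpha2\|A+A^\top\|_F^2+\tau\|A\|_F^2+(\hat c-\nu_1)\|A'\|_F^2 .
\]
Substituting the coefficients shows that
\begin{equation}\label{eq:delta}
2(\hat c-\nu_1)=b-c_1-2c_2-2(c_3-\tau)-2Kc_4=\delta .
\end{equation}
The other points of $\cC$ follow by symmetry.\qed

\subsection{From the landscape to the iterates}

The next lemma combines two known results.

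\begin{lemma}\label{lem:dyn}
Let $F$ be a polynomial whose first two derivatives have norm at most $\Lambda$ on the convex hull of $\cS$, and let $\gamma\le1/(C\Lambda)$. Then PGD on $F$ does not increase $F$, and it converges to a critical point from every initialization. For almost every initialization, the limit is second-order critical. If the Hessian at the limit has least eigenvalue $h\ge0$, then $\limsup_k\|M^k-M^\infty\|_F^{1/k}\le1-\gamma h$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the update map. Taylor's formula gives $F(M)-F(\Phi(M))\ge\frac\gamma2\|\grad F(M)\|_F^2$, and we have $\|\Phi(M)-M\|_F\le\gamma\|\grad F(M)\|_F$.

By Theorem 3.2 of \citet{absil}, a bounded sequence $(x_k)$ converges if, for some analytic $\phi$ and some $c>0$,
\[
\phi(x_k)-\phi(x_{k+1})\ge c\,|\nabla\phi(x_k)|\,|x_{k+1}-x_k|,
\]
and $\phi(x_{k+1})=\phi(x_k)$ implies $x_{k+1}=x_k$. We apply this to $\phi=F-\frac12\sum_j(|\mu_j|^2-1)\langle\mu_j,\nabla_{\mu_j}F\rangle$, which satisfies $\phi=F$ and $\nabla\phi=\grad F$ on $\cS$. So the iterates converge, and the descent inequality makes the limit critical.

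For tangent $Z$ we have $\|D\Phi[Z]-Z\|_F\le C\gamma\Lambda\|Z\|_F$, so $D\Phi$ is everywhere invertible. By Theorem 2 of \citet{lee}, for such a $C^1$ self-map of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. At a critical point, $D\Phi=I-\gamma\Hess F$. This gives the second assertion, and linearizing at the limit gives the rate.
\end{proof}

\subsection{Proof of Proposition \ref{prop:zero} (failure without regularization)}

If $\lambda>\lambda^\star$, then $\delta<0$, and Proposition~\ref{prop:hess} and Lemma~\ref{lem:dyn} apply. Let $\lambda<\lambda^\star$. By \eqref{eq:grad}, the manifold $\mathcal O=\{M:W=\Pi\}$ consists of fixed points of $\Phi$. It has dimension $K(K-1)/2\ge1$. By Proposition~\ref{prop:hess}, $J=D\Phi(M^\star)$ is the identity on the tangent space of $\mathcal O$ and a strict contraction on its orthogonal complement.

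Take coordinates $(x,y)$ centered at $M^\star$ and adapted to this splitting, with $\mathcal O=\{y=0\}$. Since $\Phi(x,0)=(x,0)$, on a small ball we have $|y_{k+1}|\le\theta|y_k|$ for some $\theta<1$, and $|x_{k+1}-x_k|=O(|y_k|)$. An orbit that stays in the ball of radius $\varrho$ and tends to $0$ therefore satisfies $\sum_k(|x_k|+|y_k|)=O(\varrho)$.

The difference $z_k$ of two such orbits obeys $z_{k+1}=(J+J_k)z_k$ with $\sum_k\|J_k\|=O(\varrho)$. For small $\varrho$, this gives $|z_k|\le2|z_0|$. As $z_k\to0$ and $J$ preserves the $x$-component, the $x$-component of $z_0$ has norm $O(\varrho)|z_0|\le|z_0|/2$. The starting points of these orbits thus lie in a Lipschitz graph over $y$, which is a null set. Every orbit converging to $M^\star$ enters this set, and preimages of null sets under the local diffeomorphism $\Phi$ are null. The same argument applies at each point of $\cC$.\qed

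\section{Proof of Theorem \ref{thm:two} (two clusters)}

By Proposition~\ref{prop:hess} and Lemma~\ref{lem:dyn}, it suffices to show that, when $\delta\ge0$, every second-order critical point $M$ lies in $\cC$. At such a point, $f(M')\ge f(M)-O(\|M'-M\|_F^3)$. Hence there is no family $M_h\to M$ with
\begin{equation}\label{eq:descent}
f(M_h)<f(M)\quad\text{and}\quad\|M_h-M\|_F^2=O\big(f(M)-f(M_h)\big).
\end{equation}
In this appendix, implied constants may depend on $M$ and on the parameters. The table gives $a_2\ge\frac{L-1}{2L}(1+4s)$, so \eqref{eq:rho2} implies $\tau=\rho/4\le c_2$. Put $c_3'=c_3-\tau=\lambda^2a_3>0$.

\paragraph{Coordinates.}
Write $(\mu_1\pm\mu_2)/\sqrt2=(n_\pm,v_\pm)\in\mathbb C\times\R^{d-2}$, where $\mathbb C$ is the plane of the centroids with its real inner product. Set
\[
k_\pm=|n_\pm|^2,\qquad l_\pm=|v_\pm|^2,\qquad n_\pm^2=x_\pm+\mathrm iy_\pm,\qquad e=\langle n_+,n_-\rangle .
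\]
The condition $M\in\cS$ means that $k_++k_-+l_++l_-=2$ and $\langle v_+,v_-\rangle=-e$. Define
\[
\xi=k_++l_+-1,\qquad\chi=\tfrac12(k_+-k_-),\qquad z=\tfrac12(l_++l_-),
\]
and note that $z\ge|\xi-\chi|$. Direct computation gives $t=2-2z$ and
\begin{gather*}
P_0=2+2\xi^2,\qquad P_1=t+2\xi\chi,\qquad P_2=\tfrac12t^2+2\chi^2+2e^2,\qquad P_3=\tfrac12t^2+\tfrac12(x_++x_-)^2,\\
P_3-\sum_{a,j}U_{aj}^4=\chi^2+\tfrac14(x_+-x_-)^2,\qquad 2e^2=k_+k_-+x_+x_-+y_+y_- .
\end{gather*}
With \eqref{eq:delta}, we obtain, up to a constant,
\begin{equation}\label{eq:f2}
f=2\delta z+2G(\xi,\chi,z)+2c_2e^2+x^\top Ax,
\end{equation}
where $x=(x_+,x_-)$, the matrix $A$ is positive definite, and
\begin{align*}
G&=c_0\xi^2+c_1\xi\chi+(c_2+\tau/2)\chi^2+(c_2+c_3'+2c_4)z^2,\\
x^\top Ax&=\tfrac{c_3'}2(x_++x_-)^2+\tfrac\tau4(x_+-x_-)^2 .
\end{align*}

\paragraph{Step 1: $x=0$ and $e=0$.}
We vary the arguments of $n_\pm$, keeping $k_\pm$ and $l_\pm$ fixed. If $e$ becomes $e_h$ with $|e_h|\le|e|$, the constraint is restored by rotating $v_-$ through an angle $O(|e-e_h|^{1/2})$. This uses $d-2\ge2$ and the $\frac12$-H\"older continuity of $\arccos$.

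\emph{Case $y_+y_-\le0$.} We can write $y_\pm=\varepsilon_\pm(k_\pm^2-x_\pm^2)^{1/2}$ with opposite signs $\varepsilon_\pm$. Replace $x$ by $(1-h)x$ and keep these signs. This moves $n_\pm$ by $O(\sqrt h)$. If $k_+k_-=0$, then $e_h=0$. Otherwise, for $0<h<1$,
\[
\frac{d}{dh}(2e_h^2)=\frac{(x_+y_--x_-y_+)^2}{(1-h)\,y_+y_-}\le0,
\]
where $x$ and $y$ are evaluated at $h$. For small $h$, $f$ thus decreases by at least $h\,x^\top Ax+2c_2|e|\,|e-e_h|$, while the squared displacement is $O(h+|e-e_h|)$. If $e=0$, then $e_h=0$ as well. So $x\ne0$ would give \eqref{eq:descent}. Hence $x=0$, which yields $y_+y_-=-k_+k_-$ and $e=0$.

\emph{Case $y_+y_->0$.} We show that this cannot occur. Here $e\ne0$, and $x$ is a local coordinate for the two arguments. With $g=(-y_-,y_+)$ and $p=\langle g,x\rangle$, we have
\[
\nabla_x(2e^2)=-\frac{p\,g}{y_+y_-},\qquad g^\top A^{-1}g\ge\frac{(y_++y_-)^2}\tau\ge\frac{4y_+y_-}\tau .
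\]
The first inequality holds because $(1,-1)$ is an eigenvector of $A$ with eigenvalue $\tau/2$.

If $p\ne0$, move $x$ in the direction $pA^{-1}g$. The derivative of $2e^2$ is at most $-4p^2/\tau$, and that of $f$ is at most $p^2(2-4c_2/\tau)<0$. This gives \eqref{eq:descent}.

If $p=0$, then $n_+^2$ and $n_-^2$ are positively collinear. So $e^2=k_+k_-$ is maximal, and every variation of $x$ is allowed. If $x\neq0$, the direction $-x$ decreases $f$ to first order. If $x=0$, moving to $(h,-h)$ changes $e$ by $O(h^2)$ and changes $f$ by
\[
h^2\Big[\tau-c_2\Big(1+\frac{k_-}{2k_+}+\frac{k_+}{2k_-}\Big)\Big]+O(h^4)\le-c_2h^2+O(h^4).
\]
Both alternatives give \eqref{eq:descent}.

\paragraph{Step 2: $G>0$ on the cone $z\ge|\xi-\chi|$, except at the origin.}
If $\xi\chi\ge0$, then $G\ge c_2(\chi^2+z^2)$, which suffices. If $\xi\chi<0$, then $z\ge|\xi|+|\chi|$. The terms of $G$ that come from the penalty are
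\[
\rho\,(s^2\xi^2+s\xi\chi+\chi^2/8)\ge-\rho\chi^2/8\ge-c_2\chi^2/2 .
\]
Therefore
\[
G/\lambda^2\ge a_2\xi^2+\Big[a_0\xi^2-(a_1-2a_2)|\xi\chi|+\big(\tfrac32a_2+a_3\big)\chi^2\Big].
\]
The bracket is linear in $(a_0,\dots,a_3)$, and it is nonnegative whenever
\[
\max(a_1-2a_2,0)^2\le a_0(6a_2+4a_3).
\]
Since $L\ge2$, the vector $(a_n)$ is a nonnegative combination of rows 2, 3, 4 and the sum of rows 1 and 3. For these four vectors, with $\kappa=2s$, the condition follows respectively from
\[
144s^4\le8s^3(4+20s),\quad 16\beta_3^2\le24\beta_2\beta_4,\quad 36s^4\le4s^3(3+12s),\quad 144\beta_5^2\le168\beta_3\beta_6 .
\]
For the last one, $d\ge4$ gives $s/\beta_5\le1/9$, so $\beta_3\beta_6\ge\frac{70}{81}\beta_5^2$. Thus $G\ge c_2\xi^2>0$.

\paragraph{Step 3: conclusion.}
By Step 1, $n_+$ and $n_-$ lie on the two orthogonal diagonals of the plane, and $v_+\perp v_-$. Choose four orthonormal directions carrying these vectors, the first two on the diagonals. This is possible even if some of the vectors vanish, because $d\ge4$. Keeping the directions fixed, replace $(k_+,k_-,l_+,l_-)$ by $(1-h)(k_+,k_-,l_+,l_-)+h(1,1,0,0)$.

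The new point is in $\cS$, at distance $O(\sqrt h)$ from $M$. It still has $x=0$ and $e=0$, and $(\xi,\chi,z)$ is multiplied by $1-h$. By \eqref{eq:f2}, Step 2 and $\delta\ge0$, this gives \eqref{eq:descent} unless $(\xi,\chi,z)=0$. Hence $(\mu_1\pm\mu_2)/\sqrt2$ are unit vectors on the two diagonals, that is, $M\in\cC$.\qed

\section{Proofs of Section \ref{sec:general} (any number of clusters)}

We first translate \eqref{H} into inequalities on the coefficients. We then show that an approximately second-order critical point is close to an orthonormal basis of the span of the centroids, and finally that this basis is close to the centroids. All implied constants are now absolute. Define the margin
\[
m=b/2-Kc_4-c_3-(1-\vartheta)\alpha .
\]

\subsection{Size of the coefficients}

\begin{lemma}\label{lem:coef}
We have $\lambda^\star/C\le\lambda^\circ\le\lambda^\star\le4$ and $\bar\rho\ge2\lambda$. Under \eqref{H} with $\epsilon_0$ small, $m>0$ and
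\begin{equation}\label{eq:coef}
c_0\ge\vartheta\hat c,\qquad\hat c\ge\vartheta\alpha,\qquad c_3+Kc_4\le9\alpha,\qquad\tau\le C\epsilon_0\min(\alpha,m^2/\alpha).
\end{equation}
Moreover $\delta/2\ge m\ge\tau$, and all coefficients of \eqref{eq:f} are at most $N^C\tau$ in absolute value.
\end{lemma}

\begin{proof}
The first two inequalities in \eqref{eq:coef} are trivial if $\kappa=0$. Otherwise $1/\vartheta=1+k$, where $k=(1+3\kappa)/(2\kappa^2)\ge3/(2\kappa)$. Let $(y_0,y_1,y_2)$ be the first three entries of a row of the table, or the triple $(s^2,2s/K,0)$. Then
\[
y_1/2\le ky_0\qquad\text{and}\qquad y_2\le ky_1/2 .
\]
For rows 1 and 3, this holds because $\beta_6/\beta_4$, $\beta_3/\beta_2$ and $\beta_4/\beta_3$ are at most $3/2$. For rows 2 and 4, the first relation is an equality, and the second follows from $4\kappa(1+2\kappa)\le(1+3\kappa)^2$. By linearity, $\hat c\le(1+k)c_0$ and $\alpha\le(1+k)\hat c$ for every $\rho\ge0$. Taking $\rho=0$ gives $\lambda^\circ\le\lambda^\star$.

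We have $K\le L\le2(L-1)$, $\beta_8\le2\beta_4$ and $(1+2\kappa)/K\le1+\kappa\le\beta_4$. With these bounds, the table gives
\begin{gather*}
a_0\le3\kappa^2a_2,\qquad\kappa a_2\le a_1\le C\kappa a_2,\qquad a_3\le6a_2,\qquad Ka_4\le2a_2,\qquad a_5\le C\kappa a_2,\\
2(1+2\kappa)/K\le b_0\le8a_2,\qquad\text{and}\qquad a_0\ge\kappa^2a_2/3\ \text{ if }\kappa\ge1 .
\end{gather*}
Hence $\lambda^\star\le4$ and $\bar\rho\ge2\lambda$. Write $\asymp$ for equality up to absolute factors, and $\bar a=a_0+a_1+a_2$. Then $\bar a\asymp(1+\kappa)^2a_2$ and $1-\vartheta\asymp1/(1+\kappa)$, so
\[
b_0/\lambda^\circ\asymp b_0/\lambda^\star\asymp\bar a/(1+\kappa).
\]
Put $x=\lambda/\lambda^\circ$. Since $\alpha=\lambda^2\bar a+\rho s(s+2/K)$, assumption \eqref{H} gives
\[
\alpha\asymp x(1+\kappa)\lambda b_0,\qquad\tau\le\epsilon_0x(1-x)^2\frac{\lambda b_0}{1+\kappa}.
\]
Since $(1-\vartheta)(s+2/K)\le3/K$, it also gives
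\[
2m\ge(1-x)\lambda b_0-3\rho(s+1/K)\ge\tfrac12(1-x)\lambda b_0 .
\]
The rest of \eqref{eq:coef} follows, and so does $m\ge\tau$. By \eqref{eq:delta}, $\delta/2=m+(\hat c-\vartheta\alpha)+\tau\ge m$. The last assertion follows from $\lambda b_0\le N\rho$ and $1+\kappa\le N$.
\end{proof}

In the next two lemmas we assume \eqref{H} and divide $f$ by $\alpha$. Thus $\alpha=1$, $\hat c\le1$, $c_3\le9$ and $Q(Y)\le C\|Y\|_F^2$. By the choice of $\epsilon_0$, both $\sqrt\tau$ and $\sqrt\tau/m$ are as small as we wish. We call $M$ \emph{$\eta$-critical} if $\|E\|_F\le\eta$ and $\cH(Z)\ge-\eta\|Z\|_F^2$ for all tangent $Z$. We use the following classical consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:schur}
\|Y\circ Y'\|\le(\text{largest row norm of }Y)\cdot(\text{largest column norm of }Y').
\end{equation}

\subsection{The heads are nearly an orthonormal basis of the signal space}

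\begin{lemma}\label{lem:loc}
Let $M$ be $\eta$-critical with $\eta\le\tau$. Then $\|V\|_F\le2\eta/m$. If $V=0$, then $\|UU^\top-I\|\le C\sqrt\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: the multipliers $\nu_j$ differ by $O(\sqrt\tau)$.}
By \eqref{eq:grad},
\begin{equation}\label{eq:col}
|(S-\nu_j)\mu_j|\le2\tau\qquad\text{for all }j.
\end{equation}
Suppose that $\nu_j-\nu_i\ge\sqrt\tau$, and let $\xi=\langle\mu_i,\mu_j\rangle$. As $S$ is symmetric, \eqref{eq:col} gives $(\nu_j-\nu_i)|\xi|\le4\tau$, so $|\xi|\le4\sqrt\tau$. Take the tangent vector $Z$ whose only nonzero columns are
\[
z_i=(1-\sqrt\tau)(\mu_j-\xi\mu_i),\qquad z_j=-(1+\sqrt\tau)(\mu_i-\xi\mu_j).
\]
Then $\|ZM^\top+MZ^\top\|_F\le C\sqrt\tau$. By \eqref{eq:hess} and \eqref{eq:col},
\[
-C\tau\le\cH(Z)\le\big[(1-\sqrt\tau)^2-(1+\sqrt\tau)^2\big](\nu_j-\nu_i)+C\tau .
\]
Hence $\nu_j-\nu_i\le C\sqrt\tau$.

\emph{Step 2: a bound on the rows of $U$.}
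Let $B=U^\top U+\hat cV^\top V$, so that $\tr B\le K$. Let $\omega=\nu+b'/2$, a diagonal matrix with largest diagonal entry $\omega_{\max}$. The two blocks of \eqref{eq:grad} read
\begin{align}
U(B-\omega)+c_3DU&=\tau U^{\circ3}+E_U,\label{eq:U}\\
V(\hat cU^\top U+c_0V^\top V-\nu)&=E_V.\label{eq:V}
\end{align}
Take the inner product of row $a$ of \eqref{eq:U} with row $a$ of $U$. Since $(UBU^\top)_{aa}\ge((UU^\top)^2)_{aa}\ge w_a^2$, we get
\[
(1+c_3)w_a^2\le(\omega_{\max}+\tau)w_a+\tau\sqrt{w_a}.
\]
Therefore, for all $a$,
\[
w_a\le\bar w:=\max\Big\{\tau,\ \frac{\omega_{\max}+2\sqrt\tau}{1+c_3}\Big\}.
\]
By \eqref{eq:schur}, $\|U^{\circ3}\|\le\sqrt{\bar w}$.

\emph{Step 3: a lower bound on $B$.}
Write the least eigenvalue of $B-\omega$ as $-c_3\bar w-\Xi$, and let $y$ be a corresponding unit eigenvector. By Step 1 and $\tr B\le K$, we have $y^\top By\le2$. We claim that
\begin{equation}\label{eq:Xi}
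\Xi\le C\sqrt\tau\,(1+\bar w).
\end{equation}
We may assume that $\Xi\ge\sqrt\tau$. Put $\varsigma=|Uy|\le\sqrt2$. Applying \eqref{eq:U} to $y$ and using $D\preceq\bar w$ gives $\Xi\varsigma\le\tau(\sqrt{\bar w}+1)$. Hence $\varsigma^2\le2\tau(1+\bar w)$.

As $U$ is square, there is a unit vector $z\in\R^K$ with $|U^\top z|\le\varsigma$. We regard $z$ and $Uy$ as vectors of $\R^K\times\{0\}$, and put $v=(0,Vy)$. Let $Z=zy^\top+M\diag(\psi)$ with $\psi_j=-y_j\langle z,\mu_j\rangle$. This is the tangent projection of $zy^\top$, and $\sum_j|\psi_j|\le\varsigma$. We have $ZM^\top+MZ^\top=Y_0+Y_1$, where
\[
Y_0=zv^\top+vz^\top,\qquad Y_1=z(Uy)^\top+(Uy)z^\top+2M\diag(\psi)M^\top .
\]
Here $\frac12Q(Y_0)=\hat c|v|^2\le y^\top By$ and $\|Y_1\|_F\le4\varsigma$. The cross term satisfies
\[
|Q(Y_0,Y_1)|=4\hat c\,\Big|\sum_j\psi_j\langle z,\mu_j\rangle\langle v,\mu_j\rangle\Big|\le4\hat c|v|\varsigma^2\le C\varsigma^2 .
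\]
By \eqref{eq:col},
\[
\langle Z,SZ-Z\nu\rangle=z^\top Sz-y^\top\nu y+O(\tau)\le\varsigma^2+c_3\bar w-y^\top\omega y+C\tau .
\]
Adding these bounds gives $-\tau\le\cH(Z)\le-\Xi+C(\varsigma^2+\tau)$, which proves \eqref{eq:Xi}.

By Step 1 and \eqref{eq:Xi}, $B\succeq\bar w-C\sqrt\tau(1+\bar w)$. (If $\bar w=\tau$, this holds because $B\succeq0$.) Taking traces, we conclude that
\begin{equation}\label{eq:wbar}
\bar w\le1+C\sqrt\tau,\qquad B\succeq\bar w-C\sqrt\tau .
\end{equation}

\emph{Step 4: conclusion.}
We have $\nu\preceq(1+c_3)\bar w-b'/2$ and $b'/2\ge b/2-Kc_4$. So \eqref{eq:coef} and \eqref{eq:wbar} give
\[
\hat cU^\top U+c_0V^\top V-\nu\succeq\vartheta B-\nu\succeq\frac{b'}2-(1-\vartheta+c_3)\bar w-C\sqrt\tau\succeq m-C\sqrt\tau\succeq\frac m2 .
\]
Then \eqref{eq:V} yields $\|V\|_F\le2\eta/m$.

If $V=0$, then $\sum_aw_a=K$, so $\bar w\ge1$. By \eqref{eq:wbar}, all squared singular values of $U$ are at least $1-C\sqrt\tau$. It follows that $D=I+O(\sqrt\tau)$, and Step 1 gives $\omega=1+c_3+O(\sqrt\tau)$. Now \eqref{eq:U} shows that $\|U(U^\top U-I)\|\le C\sqrt\tau\|U\|$. Hence $\|U\|^2\le1+C\sqrt\tau$.
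\end{proof}

\subsection{Each head selects its own centroid}

The test direction $Z_0$ below follows the rank-two idea of \citet{jin}. For orthogonal $U$, the lower bound on $\Gamma$ amounts to Jin's theorem. The additional work lies in the other terms, which must be small compared with $\tau p(1-p)^2$, uniformly in $K$ and in the squared entry $p$.

\begin{lemma}\label{lem:pivot}
Let $M$ be $\eta$-critical, with $V=0$ and $\eta\le\tau^2/(1000K^4)$. Put $q_*=\sqrt{3\eta}/\tau$. Then $\dist(M,\cC)^2\le2Kq_*$.
\end{lemma}

\begin{proof}
We work in $\R^K$ and set $\Delta=UU^\top-I$. By Lemma~\ref{lem:loc}, $\|\Delta\|\le C\sqrt\tau$. Subtracting the same scalar from $S$ and $\nu$, we may write
\begin{equation}\label{eq:inplane}
S=\Delta+c_3(D-I),\qquad SU=U\nu+\tau U^{\circ3}+E .
\end{equation}
For tangent $Z$, the matrix $ZU^\top+UZ^\top$ has trace zero. We may therefore take $Q(Y)=\|Y\|_F^2+c_3\sum_aY_{aa}^2$, and we use \eqref{eq:hess} to define $\cH$ on all $K\times K$ matrices.

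\emph{Step 1: for every diagonal matrix $\Theta$,}
\begin{equation}\label{eq:boot}
\|\Delta\|\le C\big(\tau\|U^{\circ3}-U\Theta\|+\eta\big).
\end{equation}
Write $SU=U\nu'+R$, with $\nu'=\nu+\tau\Theta$ and $R=\tau(U^{\circ3}-U\Theta)+E$. Since the columns of $U$ are unit vectors, $\mu_j^\top\Delta\mu_j=|(U^\top U-I)e_j|^2\le\|\Delta\|^2$. Hence
\[
\|\nu'\|\le\|\Delta\|^2+c_3\|D-I\|+\|R\|.
\]
The diagonal part of $S=U\nu'U^{-1}+RU^{-1}$ is $(1+c_3)(D-I)$. Also $\|U\|\|U^{-1}\|\le1+C\|\Delta\|$ and $\|D-I\|\le\|\Delta\|$. Therefore
\[
(1+c_3)\|D-I\|\le\|S\|\le c_3\|D-I\|+C(\|\Delta\|^2+\|R\|).
\]
This bounds $\|D-I\|$, then $\|S\|$, then $\|\Delta\|$ by $C(\|\Delta\|^2+\|R\|)$. As $\|\Delta\|$ is small, \eqref{eq:boot} follows.

\emph{Step 2: testing one entry.}
Fix $(a,i)$ and put $x=U_{ai}$, $p=x^2$, $q=1-p$ and $\theta=\tau\sqrt p$. Assume that $\|\Delta\|=O(\theta)$. Assume also that either $p\ge1/3$, or $p$ is the largest squared entry in both its row and its column. We claim that
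\begin{equation}\label{eq:claim}
\tau^2pq^2\le\eta .
\end{equation}
Suppose on the contrary that $\eta<\theta^2q^2$. Write
\[
\mu=Ue_i,\qquad r=U^\top e_a,\qquad h=\Delta e_a,\qquad g=(U^\top U-I)e_i .
\]
Then $g_i=0$, $\Delta\mu=Ug$ and $\mu^\top\Delta\mu=|g|^2$.

We first bound these vectors. Column $i$ of \eqref{eq:inplane} reads $\Delta\mu=\nu_i\mu+D'\mu+Ee_i$, where $D'=\tau\diag(\mu^{\circ2})-c_3(D-I)$. The squared entries of $\mu$ are at most $3p$, so $\|D'\|=O(\theta)$. The component of $\Delta\mu$ orthogonal to $\mu$ thus has norm at most $|(D'-D'_{aa})\mu|+\eta=O(\theta\sqrt q)$. Its component along $\mu$ is $|g|^2\le\frac12|\Delta\mu|$. Using $e_a=x\mu+z$ with $|z|=\sqrt q$, we obtain in turn
\begin{equation}\label{eq:sizes}
|\Delta\mu|,\ |g|,\ |h|=O(\theta\sqrt q),\qquad \mu^\top h,\ h_a,\ |\mu\circ h|,\ \mu^\top S\mu=O(\theta q).
\end{equation}
The second group follows from
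\begin{gather*}
\mu^\top h=x|g|^2+z^\top\Delta\mu,\qquad h_a=x\mu^\top h+z^\top h,\\
|\mu\circ h|\le|h_a|+\sqrt q\,|h|,\qquad\mu^\top S\mu=|g|^2+c_3\Big(ph_a+\sum_{k\ne a}U_{ki}^2\Delta_{kk}\Big).
\end{gather*}
In particular, $\sum_{j\ne i}r_j^2=q+h_a\le2q$.

Now take
\[
Z_0=e_ae_i^\top-\mu r^\top,\qquad Z=Z_0+U\diag(\psi),\qquad\psi_j=r_jg_j .
\]
Then $Z$ is the tangent projection of $Z_0$, so $\|Z\|_F\le C$. Moreover $\psi_i=0$ and $\sum_j|\psi_j|=O(\theta q)$.

\emph{The value of $\cH(Z_0)$.}
Since $Ur=e_a+h$, we have $Y_0:=Z_0U^\top+UZ_0^\top=-(\mu h^\top+h\mu^\top)$. Thus
\[
\tfrac12Q(Y_0)=|h|^2+(\mu^\top h)^2+2c_3|\mu\circ h|^2 .
\]
Next,
\[
\langle Z_0,SZ_0-Z_0\nu\rangle=S_{aa}-\nu_i-2x\,e_a^\top(S-\nu_i)\mu+(1+h_a)\mu^\top S\mu-r^\top\nu r .
\]
Here $\nu_i=\mu^\top S\mu-\tau\sum_kU_{ki}^4$, and \eqref{eq:inplane} gives
\[
e_a^\top(S-\nu_i)\mu=\tau x^3+O(\eta),\qquad r^\top\nu r=S_{aa}+|h|^2+c_3h_a^2-\tau\sum_jr_j^4+O(\eta).
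\]
Put $\Omega=\sum_kU_{ki}^4+\sum_jr_j^4$. Then
\[
\langle Z_0,SZ_0-Z_0\nu\rangle=-|h|^2-c_3h_a^2+h_a\,\mu^\top S\mu+\tau(\Omega-2p^2)+O(\eta).
\]
The two terms $|h|^2$ cancel in $\cH(Z_0)$. By \eqref{eq:sizes}, what remains is
\[
\cH(Z_0)=-\tau\Gamma+O(\theta^2q^2),\qquad\Gamma=3\sum_{k,j}U_{kj}^2(Z_0)_{kj}^2+2p^2-\Omega .
\]
The double sum equals $p-2p^2+\sum_{k,j}U_{kj}^2U_{ki}^2U_{aj}^2$. The terms with $k=a$ or $j=i$ contribute $p\Omega-p^3$ to the last sum, so
\[
\Gamma\ge3p-4p^2-3p^3+(3p-1)\Omega .
\]
If $p\ge1/3$, then $\Omega\ge2p^2$ gives $\Gamma\ge3pq^2$. If $p<1/3$, maximality gives $\Omega\le p(1+w_a)\le5p/2$, and so $\Gamma\ge p/2$. In both cases, $\Gamma\ge pq^2/2$.

\emph{The cost of the projection.}
We have $(S-\nu_j-3\tau\diag(\mu_j^{\circ2}))\mu_j=-2\tau\mu_j^{\circ3}+Ee_j$, and column $j\ne i$ of $Z_0$ is $-r_j\mu$. With $Y_1=\sum_j\psi_j\mu_j\mu_j^\top$, this gives
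\[
\cH(Z)-\cH(Z_0)=2Q(Y_0,Y_1)+2Q(Y_1)+4\tau\sum_j\psi_jr_j\langle\mu,\mu_j^{\circ3}\rangle-2\tau\sum_{k,j}\psi_j^2U_{kj}^4+O(\eta).
\]
The second and fourth terms are $O(\theta^2q^2)$. So is the first, because for $j\ne i$,
\[
Q(Y_0,\mu_j\mu_j^\top)=-2g_j\mu_j^\top h-2c_3\langle\mu\circ h,\mu_j^{\circ2}\rangle=O(\theta q).
\]
For the third term, it suffices to check that $|r_j\langle\mu,\mu_j^{\circ3}\rangle|\le C\sqrt p\,q$ for $j\ne i$. If $p<1/3$, this follows from $|r_j|\le\sqrt p$ and $q\ge2/3$. If $p\ge1/3$, it follows from $|r_j|\le\sqrt{2q}$ and $|\langle\mu,\mu_j^{\circ3}\rangle|\le|r_j|^3+\sqrt q$.

We conclude that $-C\eta\le\cH(Z)\le-\frac12\tau pq^2+C\tau^2pq^2$. For small $\tau$, this contradicts $\eta<\tau^2pq^2$ and proves \eqref{eq:claim}.

\emph{Step 3: conclusion.}
Taking $\Theta=0$ in \eqref{eq:boot} gives $\|\Delta\|\le C\tau$. So Step 2 applies to every squared entry $p\ge1/3$, and shows that $p\ge1-q_*$. Call such an entry, and its column, \emph{locked}. Note that $q_*\le1/(16K^2)$.

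Suppose that some column is not locked. Let $p=U_{ai}^2$ be the largest squared entry among the unlocked columns, so that $1/K\le p<1/3$. Set $\Theta_{jj}=1$ for locked columns and $\Theta_{jj}=0$ otherwise. Each locked column of $U^{\circ3}-U\Theta$ has squared norm at most $2q_*$. By \eqref{eq:schur}, the other columns form a matrix of norm at most $\sqrt{2p}$. Hence \eqref{eq:boot} gives $\|\Delta\|\le C\tau\sqrt p$.

Row $a$ contains no locked entry $U_{aj}$, since otherwise
\[
\|\Delta\|\ge|\langle\mu_i,\mu_j\rangle|\ge\sqrt{p(1-q_*)}-\sqrt{q_*}\ge\sqrt p/2 .
\]
The other squared entries of locked columns are at most $q_*\le p$. Thus $p$ is maximal in its row and its column, and \eqref{eq:claim} gives $\eta\ge4\tau^2/(9K)$, a contradiction.

So every column is locked. The locked entries lie in distinct rows, because $w_a\le1+\|\Delta\|\le3/2$. Each column is therefore within $\sqrt{2q_*}$ of a different centroid, up to sign.
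\end{proof}

\subsection{Proofs of Proposition \ref{prop:landscape} and Theorem \ref{thm:K}}

By Lemma~\ref{lem:coef}, the derivatives of $f$ up to order three are bounded by $N^C\tau$ on the convex hull of $\cS$. In the normalization $\alpha=1$, we also have $\tau\ge N^{-C}$.

A point $M$ as in Proposition~\ref{prop:landscape} is $\eta$-critical with $\eta=K\tau\epsilon/2\le\tau$. Lemma~\ref{lem:loc} and $m\ge\tau$ give $\|V\|_F\le K\epsilon$. Let $M'$ be obtained by setting $V=0$ and normalizing the columns. Then $\|M-M'\|_F\le2K\epsilon$, so $M'$ is $N^C\epsilon$-critical. For $C_0$ large, Lemma~\ref{lem:pivot} applies to $M'$ and yields $\dist(M,\cC)\le N^C\epsilon^{1/4}$.

Return to the original normalization. By Proposition~\ref{prop:hess} and $\delta\ge2\tau$, the Hessian on $\cC$ is at least $2\rho/K$. It is therefore at least $\rho/K$ within distance $N^{-C}$ of $\cC$. For $C_0$ large, this neighborhood contains the geodesic from $M$ to the nearest point of $\cC$. Integrating along it gives
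\[
\frac\rho K\dist(M,\cC)\le\|\grad f(M)\|_F\le\rho\epsilon .
\]
This proves Proposition~\ref{prop:landscape}.

With $\epsilon=0$, we find that $\cC$ contains every second-order critical point, and in particular every global minimizer. As $f$ is constant on $\cC$, Theorem~\ref{thm:K} follows from Lemma~\ref{lem:dyn}.\qed

\subsection{Proof of Proposition \ref{prop:large} (failure under strong regularization)}

If $Ks\ge1$, then $\rho>4\bar\rho\ge2\lambda b_0/s$. Hence $\delta<0$, and Proposition~\ref{prop:hess} and Lemma~\ref{lem:dyn} apply.

Let $\sigma=0$ and $c_3'=c_3-\tau>0$. Then $c_0=c_1=c_4=0$, and the assumptions give $\tau>b>2c_2+2c_3'$. The variables $p_{aj}=U_{aj}^2$ lie in the polytope defined by $p\ge0$ and $h_j:=\sum_ap_{aj}\le1$. We have
\[
f\ge F(p):=c_2\sum_jh_j^2+c_3'\sum_aw_a^2-b\sum_jh_j+\tau\sum_a\sum_{i\ne j}p_{ai}p_{aj},
\]
with equality when the columns of $U$ are orthogonal. Take $\mu_1=(e_1+e_2)/\sqrt2$, $\mu_2=e_{K+1}$, and $\mu_j=e_j$ for $j\ge3$. At the corresponding point $p^0$, every $w_a$ is at least $1/2$. The derivative
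\[
\partial_{aj}F=2c_2h_j+2c_3'w_a-b+2\tau(w_a-p_{aj})
\]
is positive where $p^0_{aj}=0$ and negative elsewhere, and $\partial_{11}F=\partial_{21}F$. So $F$ increases to first order in every feasible direction except the transfer of mass between $p_{11}$ and $p_{21}$. Along that direction it is stationary and strictly convex. Hence $p^0$ is a strict local minimizer of the quadratic $F$ on the polytope, and our point is a local minimizer of $f$.

For small $\varrho$, $F$ exceeds $F(p^0)$ by a fixed amount on the shell $\varrho\le\|p-p^0\|_F\le2\varrho$. For small $\gamma$, PGD does not increase $f$ and cannot jump over this shell. Iterates that start near our point therefore stay away from $\cC$.\qed

\subsection{Proof of Theorem \ref{thm:sample} (finite samples and imperfect mixtures)}

We first compare the objectives. Formula \eqref{eq:expand} holds for the perturbed law, with $\Pi/K$ replaced by $\sum_a\pi_a\tilde\mu_a\tilde\mu_a^\top$ in $\Sigma$ and $\Sigma'$. The moment formulas of Appendix~\ref{app:risk} hold for each of its components. Up to a constant, the population objective on $\cS$ is thus a polynomial of bounded degree in the $\pi_a$ and in the inner products of the $\mu_j$ and $\tilde\mu_a$. The sum of the absolute values of its coefficients is at most
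\[
(K(1+s))^C\big[(\lambda+\lambda^2)(1+\beta_8/L)+\rho\big]\le N^C\rho .
\]
Here we used $\lambda\le4$, $1+\beta_8/L\le CKb_0$ and $\lambda b_0\le N\rho$. Perturbing the law therefore changes the derivatives of orders one to three by at most $N^C\rho\zeta$.

Up to a term independent of $M$, the loss on one sequence is a linear function of the tensors
\[
\widehat\Sigma X_1X_1^\top,\qquad\widehat\Sigma^2\otimes X_1X_1^\top,\qquad X_1^{\otimes4}.
\]
The coefficient tensors, and their first three derivatives in $M$, have Frobenius norm at most $K^C(\lambda+\lambda^2+\rho)\le N^C\rho$. By Jensen's and H\"older's inequalities, the three data tensors have expected squared Frobenius norm at most $1+\E|X_1|^{12}\le C(1+ds)^6$. By Chebyshev's inequality, with probability at least $1-\delta_0$ their sample means are all within $C(1+ds)^3/\sqrt{n\delta_0}$ of their expectations.

On this event, the Riemannian derivatives of $\widehat\cR^\rho-\cR^\rho$ of orders one to three are bounded by $N^C\rho\epsilon$ on $\cS$. Proposition~\ref{prop:landscape} then shows that, for $C_1$ and $C_2$ large,
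\begin{equation}\label{eq:stop}
\|\grad\widehat\cR^\rho(M)\|_F\le\rho\epsilon\ \text{ and }\ \Hess\widehat\cR^\rho(M)\succeq-\rho\epsilon\quad\Longrightarrow\quad\dist(M,\cC)\le N^{C_1}\epsilon .
\end{equation}
On $\cS$, $\widehat\cR^\rho$ agrees with a polynomial whose first three derivatives are bounded by $N^C\rho$ on the convex hull of $\cS$. So Lemma~\ref{lem:dyn} gives the first assertion.

For the second, let $Z$ be a unit tangent vector, and let $\phi(h)$ be the value of $\widehat\cR^\rho$ at the column normalization of $M+hZ$. Then $\phi''(0)=\Hess\widehat\cR^\rho(M)[Z,Z]$. For $C_1$ large, $|\phi'|$, $|\phi''|$ and $|\phi'''|$ are at most $1/\gamma_1$ on $[0,1]$. By Taylor's formula, a gradient step decreases the objective by at least $\gamma_1(\rho\epsilon)^2/2$, and a curvature step decreases it by at least $\gamma_1^2(\rho\epsilon)^3/3$. The objective varies by at most $N^C\rho$ on $\cS$. The algorithm therefore stops within $N^{C_2}\epsilon^{-3}$ iterations, and \eqref{eq:stop} applies to its output.\qed

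\end{document}
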